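# Generic $C^1$ Activations Confine the Ambiguity of Unsupervised Mapping for Every Source Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired data determine a mapping between two domains only up to the density preserving mappings (DPMs) of the source. Galanti, Wolf and Benaim proposed that shallow networks escape this ambiguity because they compute few DPMs. We prove a worst-case form of this proposal for invertible networks of constant width whose activation is generic, in the sense of Baire, among increasing bi-Lipschitz $C^1$ functions. The activation is chosen once, and can be uniformly close to Leaky ReLU. The source is any distribution with a density.

Two such networks that map the source to the same target have the same depth. If the inner weight matrices of one of them, and their inverses, have no zero entries, then all but two consecutive weights agree, up to the order of the neurons. For networks whose weights are similarities, we allow the inverse activation as well and classify all DPMs of all depths: a single network conjugates them to a compact group of orthogonal matrices. An example shows that this classification fails for unrestricted weights.

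## 1 Introduction

A learner who sees two distributions $D_A$ and $D_B$, but no matched pairs, cannot distinguish the true mapping $y$ from $y\circ\Pi$ when $\Pi$ preserves $D_A$. Galanti, Wolf and Benaim (2018) explain the success of unpaired translation by the limited depth of the networks being trained. Assuming that a network's function identifies its weights, they bound the number of minimal depth mappings by the number of low depth DPMs. That the latter number is small is their Prediction 3, which they support by experiments. They also describe one source of ambiguity: a linear symmetry of the data at an intermediate stage of the mapping.

Later guarantees need further information, assumptions on the data, or a special class of maps. Shrestha and Fu (2024) match several conditional distributions, and Shrestha et al. (2026) use a paired anchor. Kivva et al. (2022) assume a Gaussian mixture latent distribution. Syrota et al. (2026) require the mapping to preserve a known metric, and obtain uniqueness for generic densities. Triangular maps and optimal transport maps give uniqueness by excluding even rotations (see Xi and Bloem-Reddy, 2023). For ordinary feedforward networks, we know of no guarantee that covers every source density.

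The difficulty is that the source may be adapted to the networks. Two networks $y$ and $h$ are indistinguishable on some source with a density exactly when $y^{-1}\circ h$ has an absolutely continuous invariant probability measure. A worst-case theorem must exclude such measures for uncountably many dynamical systems at once. We show that perturbing a single scalar function, the activation, achieves this.

Sec. 2 fixes the setting. Sec. 3 shows that, for a generic activation, the two domains determine the depth and, for fully connected networks, all but two weights. Sec. 4 classifies the DPMs of networks with similarity weights. Sec. 5 discusses the origins and limits of the method. The proofs are in the appendices.

## 2 The Unsupervised Alignment Problem

We write $f\circ D$ for the law of $f(x)$ when $x\sim D$. **Every source distribution in this paper is a probability distribution on $\mathbb R^M$ with a Lebesgue density.** The density need not be continuous, bounded or fully supported.

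A *network of depth $n$* is a function

$$F[W_{n+1},\dots,W_1]=W_{n+1}\circ\sigma\circ W_n\circ\dots\circ\sigma\circ W_1,$$

where the weights $W_i$ are invertible affine maps of $\mathbb R^M$ and $\sigma$ acts on each coordinate. Networks without biases are a special case. The network is *fully connected* if, for $2\le i\le n$, neither the matrix of $W_i$ nor its inverse has a zero entry.

We study the realizable case $D_B=y\circ D_A$, and ask which $h$ satisfy $h\circ D_A=D_B$. A *DPM* of $D_A$ is a map $\Pi$ with $\Pi\circ D_A=D_A$. Thus $h$ is a solution exactly when $y^{-1}\circ h$ is a DPM (Galanti et al., 2018; Moriakov et al., 2020).

## 3 The Simplicity Hypothesis in the Worst Case

### 3.1 An Illustrative Example

Let $\sigma_a$ be Leaky ReLU with slope $0<a\ne1$. The nonlinear map $\Pi=-\sigma_a/\sqrt a$ has depth one and satisfies $\Pi\circ\Pi=\mathrm{Id}$. For any $D$, it preserves $D_A=(D+\Pi\circ D)/2$. If $\Pi$ is the true mapping, then the identity is a wrong solution of smaller depth. A worst-case theorem therefore requires a different activation.

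### 3.2 Generic Activations

Let $\Sigma$ be the set of $C^1$ functions $\sigma:\mathbb R\to\mathbb R$ with $0<\inf\sigma'\le\sup\sigma'<\infty$. It is complete under the metric

$$d(\sigma,\tau)=\min\{1,\ \|\sigma-\tau\|_\infty+\|\log\sigma'-\log\tau'\|_\infty\}.$$

A set is *residual* if it contains a countable intersection of open dense sets. All our results concern one residual set $\mathcal R\subset\Sigma$, constructed in Appendix D. It does not depend on the dimension, the depth, the weights or the domains.

By Baire's theorem $\mathcal R$ is dense, so it has members uniformly as close to $\sigma_a$ as we wish. For these, $\sigma(\lambda t)/\lambda\to\sigma_a(t)$ uniformly as $\lambda\to\infty$. Hence every Leaky ReLU network is a uniform limit of $\sigma$-networks of the same depth.

### 3.3 What the Two Domains Determine

**Theorem 1.** *Let $\sigma\in\mathcal R$ and let $D_A$ have a density. Suppose that $y=F[W_{n+1},\dots,W_1]$ and $h=F[V_{n'+1},\dots,V_1]$ satisfy $h\circ D_A=y\circ D_A$.*

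1. *Then $n'=n$.*
2. *If $y$ is fully connected, then after reordering the neurons in each layer of $h$, we have $V_i=W_i$ for all $i$ except at most two consecutive indices.*

*Proof.* See Appendix D.2.

The true mapping is therefore always of minimal depth. When it is fully connected, any competing solution differs from it only on the two sides of one hidden layer. Because no source is exceptional, the conclusion is also stable uniformly over sources. Let $\operatorname{disc}$ be the bounded Lipschitz distance, which metrizes weak convergence.

**Corollary 1.** *Let $\sigma\in\mathcal R$. Let $\mathcal D$ be a weakly compact set of distributions with densities, such as all densities on a given ball with a given upper bound. Let $\mathcal Y$ and $\mathcal H$ be compact sets of tuples of invertible weights, of bounded depth, with every member of $\mathcal Y$ fully connected. For every $\delta>0$ there is $\epsilon>0$ with the following property. If $D_A\in\mathcal D$, $y\in\mathcal Y$, $h\in\mathcal H$ and $\operatorname{disc}(h\circ D_A,y\circ D_A)\le\epsilon$, then the conclusions of Thm. 1 hold with $\|V_i-W_i\|\le\delta$ in place of $V_i=W_i$.*

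*Proof.* Otherwise there are counterexamples with $\epsilon\to0$. Along a subsequence, the depths are constant and the weights and sources converge. The limit satisfies $h\circ D_A=y\circ D_A$. By Thm. 1, late terms of the subsequence are not counterexamples. ∎

## 4 Counting Density Preserving Mappings

A mapping through a shared latent space has the form $y_B\circ y_A^{-1}$, so it is natural to allow inverse layers. Let $S$ be the group of *similarities* $x\mapsto\lambda Ox+b$, with $\lambda>0$ and $O$ orthogonal. Let $G$ be the group generated by $S$ and

$$s(x)=(\sigma(x_1),x_2,\dots,x_M).$$

Its members are the networks of any depth, with weights in $S$, whose layers apply $\sigma$ or $\sigma^{-1}$ to any chosen coordinates. No connectivity condition is imposed.

**Theorem 2.** *Let $\sigma\in\mathcal R$ and let $D_A$ have a density. There are $g\in G$ and a compact group $\mathcal K\subset O(M)$ such that*

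$$\{\Pi\in G:\ \Pi\circ D_A=D_A\}=\{g^{-1}\circ Q\circ g:\ Q\in\mathcal K\}.$$

*Consequently, if $D_B=y\circ D_A$ with $y\in G$, the members of $G$ that map $D_A$ to $D_B$ are exactly $(y\circ g^{-1})\circ Q\circ g$, for $Q\in\mathcal K$.*

*Proof.* See Appendix D.3.

For exact DPMs in this architecture, this gives Prediction 3 at all depths together. The solutions form a compact family of dimension at most $M(M-1)/2$, and their number is finite unless $g\circ D_A$ has a continuous rotational symmetry. The hidden linear symmetries described by Galanti et al. are the only ambiguities, and all of them become linear in the same representation.

The next example shows that two weights can indeed differ in Thm. 1, and that Thm. 2 needs a restriction on the weights.

**Proposition 1.** *Let $\sigma\in\mathcal R$ and $M=3$. There are depth one networks $y$ and $h$, and a source with a density, such that $h\circ D_A=y\circ D_A$ and both weights differ under every reordering. Moreover, $y^{-1}\circ h$ is not conjugate to an affine map in the group generated by $s$ and all invertible affine maps.*

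*Proof.* See Appendix D.4.

## 5 Discussion

The proofs rest on one mechanism. The log-Jacobian of a network is a signed sum of terms $\log\sigma'(u)$, one for each use of the activation. If $\Pi$ preserves a density $p$, the log-Jacobian of $\Pi^N$ equals $\log p-\log p\circ\Pi^N$ and stays bounded in probability. Fine random oscillations in $\sigma'$ make the terms that do not cancel independent, so their sum spreads out. Ambiguity thus requires cancellation, which can be analyzed combinatorially.

The closest result in dynamics is that of Avila and Bochi (2006): a generic $C^1$ map of a compact manifold has no absolutely continuous invariant probability measure. We borrow their open criterion for the absence of such a measure. Their theorem does not apply here, since we may perturb only $\sigma$ and must treat all weights simultaneously.

Choosing the activation in order to obtain identifiability is an idea of Vlačić and Bölcskei (2019). That work, like Fefferman and Markel (1993) and Grillo and Montúfar (2026), recovers weights from the input-output function. Here only two marginal distributions are given. The proof of Thm. 2 follows the familiar cancellation argument for right-angled Artin groups, and uses theorems of Sageev (1995) and Haglund (2007).

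The results have clear limits. The set $\mathcal R$ comes from a category argument, and we do not show that any standard activation belongs to it. Distributions concentrated on lower dimensional sets are not covered. Cor. 1 gives no rate, and we do not analyze training.

## 6 Conclusion

For invertible networks with a generic $C^1$ activation, the rarity of DPMs follows from the architecture and holds for every source with a density. It would be interesting to know how smooth an activation with this property can be, and how the tolerance in Cor. 1 decreases with depth.

## A A General Statement of the Results

A *word* $w$ consists of invertible affine maps $A_0,\dots,A_r$ and signs $e_1,\dots,e_r\in\{\pm1\}$. Given $\sigma$, it computes

$$w_\sigma=A_r\circ s^{e_r}\circ\dots\circ A_1\circ s^{e_1}\circ A_0.$$

The factors $s^{e_i}$ are its *gates*. A layer consists of $M$ gates conjugated by coordinate permutations. We write $w^N$ for $N$ concatenated copies of $w$.

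**Definition 1 (Symbolic evaluation).** Maintain a *state* of $M$ affine forms in formal variables, initially $(x_1,\dots,x_M)$. Maintain also a list of *neurons*, each a pair of forms (pre, post). Each $A_i$ acts on the state. At a gate of sign $+1$, let $\ell$ be the first form of the state.

- If $\ell$ is the pre of a listed neuron, replace $\ell$ by its post. The gate is *old*.
- Otherwise create a variable $z$, list the neuron $(\ell,z)$, and replace $\ell$ by $z$. The gate is *new*.

At a gate of sign $-1$, do the same with the roles of pre and post exchanged. Two gates *match* if they use the same neuron.

This procedure does not depend on $\sigma$. Distinct neurons have distinct pres and distinct posts. For any $\sigma$, interpreting each created variable as $\sigma^{\pm1}(\ell)$ turns the state into the actual hidden vector. In particular, the forms of a state, together with $1$, are linearly independent, and gates of the same layer never match.

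Let $u_j(x)$ be the value of the pre of neuron $j$, and let $m_j$ be the sum of the signs of its gates. The Jacobian $J=|\det Dw_\sigma|$ satisfies

$$\log J(x)=\sum_i\log|\det A_i|+\sum_jm_j\log\sigma'(u_j(x)).\tag{1}$$

**Definition 2.** Neuron $j$ is *unbalanced* if $m_j\ne0$. A word $w$ is *progressive* if $w^N$ has at least $N$ unbalanced neurons for every $N\ge1$.

**Theorem 3.** *Let $\Theta$ be a compact set of progressive words with the same dimension and signs. For a residual set of $\sigma\in\Sigma$, no $w_\sigma$ with $w\in\Theta$ preserves a probability distribution with a density.*

*Proof.* See Appendix D.1.

Fix the dimension, the signs and the partition of the gates into neurons. We call the set of words with these data a *stratum*. Following Def. 1 along the prescribed partition gives forms whose coefficients are polynomial in the weights. Old gates impose equalities between these forms, and new gates impose non-equalities. A stratum is therefore semialgebraic and locally closed, and hence a countable union of compact sets.

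## B Summary of Notation

| Symbol | Meaning |
|---|---|
| $\Sigma,\ \mathcal R$ | the activations, and the residual subset |
| $S,\ G$ | the similarities, and the group generated by $S$ and $s$ |
| $w_\sigma,\ J$ | the map computed by a word, and its Jacobian |
| $z_j,\ u_j,\ m_j$ | the variable, pre value and sum of signs of neuron $j$ |
| $B_R,\ \lvert E\rvert$ | the closed ball of radius $R$ about $0$, and Lebesgue measure |

## C Lemmas

### C.1 Results Used

**(R1)** Let $q(X,\ell)=\sup_t\Pr(t\le X\le t+\ell)$. For independent $X_j$ and $0<\ell\le L$,

$$q\Big(\sum_j X_j,L\Big)\le C_0\,\frac L\ell\,\Big(\sum_j(1-q(X_j,\ell))\Big)^{-1/2},$$

with an absolute constant $C_0$ (the Kolmogorov–Rogozin inequality; Rogozin, 1961).

**(R2)** If changing one of $k$ independent inputs changes $I$ by at most $c$, then $\Pr(I\ge\mathbb EI+t)\le\exp(-2t^2/(kc^2))$ (McDiarmid, 1989).

**(R3)** For a nonempty semialgebraic set $Z$, the set $\overline Z\setminus Z$ is semialgebraic and has smaller dimension (Bochnak et al., 1998, Sec. 2.8).

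**(R4)** A simply connected, finite dimensional cube complex with flag vertex links is CAT(0) (Gromov's criterion; see Bridson and Haefliger, 1999, Ch. II.5). In such a complex:

- (i) If no power of an automorphism exchanges the two sides of a hyperplane, then the automorphism fixes a vertex or translates a bi-infinite geodesic edge path by a positive amount (Haglund, 2007, Thm. 1.4).
- (ii) A finitely generated group of automorphisms, each of which fixes a point, has a common fixed point (Sageev, 1995; Leder and Varghese, 2018, Thm. A).
- (iii) The edges at a vertex that begin a shortest edge path to another given vertex span a cube (Niblo and Reeves, 1998).

### C.2 Free Activations

Call $\sigma$ *free for $w$* if the functions $1,x_1,\dots,x_M,z_1,z_2,\dots$ are linearly independent on $B_1$. Call it *free* if this holds for all words.

**Lemma 1.** *If $\Theta$ is a compact subset of a stratum, the activations that are free for every $w\in\Theta$ form an open dense set. Hence the free activations are residual.*

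*Proof.* The Gram determinant of these functions on $B_1$ is continuous in $(\sigma,w)$, which gives openness.

For density, start from a smooth $\sigma_*\in\Sigma$; these are dense in $\Sigma$. Let $\beta(t)$ be $\max(t,0)^2/2$ times a smooth, compactly supported function equal to $1$ near $0$. Enumerate the rationals as $t_1,t_2,\dots$, and for small $\epsilon>0$ put

$$\sigma(t)=\sigma_*(t)+\epsilon\sum_k\beta(t-t_k)/k!.$$

The function $\sigma'$ has one-sided derivatives everywhere. Their difference $c(t)$ is $\epsilon/k!$ at $t_k$, and is zero elsewhere. Fix any word. We show by induction on $K$ that $1,x_1,\dots,x_M,z_1,\dots,z_K$ are independent on every nonempty open set.

Suppose that a form with nonzero coefficient on $z_K$ vanishes on an open set. For $j<l\le K$, the input of the gate that created neuron $l$ differs from the corresponding form of neuron $j$. Both forms involve only variables earlier than $z_l$. By induction, $u_j\ne u_l$ on a dense open set. Each $u_j$ is a coordinate of a diffeomorphism. We can therefore choose a segment in our open set along which $u_1,\dots,u_K$ have nonzero derivatives and disjoint ranges.

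Along this segment, let $[f]$ denote the right second derivative of $f$ minus its left second derivative. The chain rule gives

$$[\mathrm{post}_j]=\sigma'(u_j)[\mathrm{pre}_j]+c(u_j)\,u_j'|u_j'|.$$

Solve these equations for $[z_1],\dots,[z_K]$ in order, and substitute in the vanishing form. We obtain

$$\sum_{j\le K}b_j(t)\,c(u_j(t))=0,$$

where the $b_j$ are continuous and $b_K$ never vanishes.

Shrink the segment so that, for some $\gamma>0$, each $b_j$ either vanishes identically or satisfies $\gamma\le|b_j|\le1/\gamma$. Discard the terms of the first kind. Let $k$ be the least index such that $t_k$ lies in the range of a remaining $u_j$. By shrinking further, we can make $k$ arbitrarily large. At the point where $u_j=t_k$, one term has size at least $\gamma\epsilon/k!$. Since the ranges are disjoint, each other term has size at most $\epsilon/(\gamma(k+1)!)$. For large $k$ the sum cannot vanish. ∎

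For a free $\sigma$, two gates match exactly when their pre values agree as functions on $\mathbb R^M$. This condition is unchanged by composition with a bijection. Consequently, **whether two gates match can be decided by evaluating any subword that contains both**. We use this fact throughout Sec. C.4.

### C.3 Perturbations

A homeomorphism $\Phi$ of $\mathbb R^M$ is *$R$-singular* if some compact $E\subset B_R$ satisfies

$$|B_R\setminus E|<1/R\quad\text{and}\quad|\Phi(E)\cap B_R|<1/R.$$

Since $\Phi(E)$ is compact, this property survives uniformly small changes of $\Phi$ on $B_R$. For $\Phi=w_\sigma$, it thus survives small changes of $w$ and changes of $\sigma$ that are small in the supremum norm alone.

**Lemma 2.** *For every $M$, $R\ge1$ and $0<\alpha<1/10$ there is an integer $K$ with the following property. Let $\Theta$ be a finite union of compact subsets of strata in dimension $M$, and suppose that each of its words has at least $K$ unbalanced neurons. For every $\sigma\in\Sigma$ and $0<\eta<1$ there is $\tau\in\Sigma$ such that*

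$$\|\tau-\sigma\|_\infty<\eta,\qquad\|\log\tau'-\log\sigma'\|_\infty\le3\alpha,$$

*and $w_\tau$ is $R$-singular for every $w\in\Theta$.*

*Proof.* Choose $L\ge1$ with $e^{-L}|B_R|<1/(4R)$, and let $\epsilon=1/(10R)$. Let $\zeta:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to $1$ on $[-L,L]$, and zero outside $[-L-1,L+1]$. With $J$ the Jacobian of $w_\tau$, put

$$I(w)=\int_{B_R}\zeta(\log J(x))\,dx.$$

It suffices to achieve $I\le4\epsilon$ on $\Theta$. Indeed, let $E_0$ consist of the $x\in B_R$ with $J(x)<e^{-L}$ or $w_\tau(x)\notin B_R$. By change of variables, $|w_\tau(E_0)\cap B_R|\le e^{-L}|B_R|$ and $|B_R\setminus E_0|\le4\epsilon+e^{-L}|B_R|$. A large compact subset of $E_0$ then serves as $E$.

**Part 1: separating the neurons.** Choose an integer $T$ such that all pre values lie in $[-T+1,T-1]$ whenever $x\in B_R$, $w\in\Theta$ and the activation is uniformly within $1$ of $\sigma$. By Lem. 1 and polynomial approximation, there is $\sigma_0\in\Sigma$ that is free for all $w\in\Theta$, is polynomial on $[-T,T]$, and satisfies $d(\sigma_0,\sigma)<\min(\alpha,\eta/2)$. Its pre values $u_j^0$ are distinct analytic functions on $B_R$, so they differ almost everywhere.

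For all activations considered below, each $u_j$ is a coordinate of a map with uniformly bounded bi-Lipschitz constant. Hence, for Borel $U\subset\mathbb R$,

$$|\{x\in B_R:u_j(x)\in U\}|\le C|U|,\tag{2}$$

where $C$ depends only on $\sigma,\Theta,R$.

Divide $[-T,T]$ into *cells* of length $\delta$, where $1/\delta$ is an integer. Call $x$ *good for $w$* if the values $u_j^0(x)$ lie in distinct cells, at distance at least $2\kappa\delta$ from the endpoints. By Eq. 2, the endpoint condition fails on a set of measure $O(\kappa)$. Fix $\kappa>0$ that makes this at most $\epsilon/2$.

On each compact piece of $\Theta$, the measure of $\{x\in B_R:|u_j^0-u_l^0|\le\delta\}$ is upper semicontinuous in $w$, and it decreases to zero with $\delta$ when $j\neq l$. By Dini's theorem the convergence is uniform. Thus, for small $\delta$ and every $w\in\Theta$, the points of $B_R$ that are not good have measure at most $\epsilon$.

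**Part 2: a random activation.** Let $\chi:\mathbb R\to[0,1]$ be smooth and 1-periodic, zero near $\mathbb Z$, and equal to $1$ at distance at least $\kappa$ from $\mathbb Z$. Give each cell $k$ an independent uniform phase $\omega_k\in[0,2\pi)$. Define

$$\psi(t)=t+\alpha\delta^2\chi(t/\delta)\sin(t/\delta^2+\omega_k)\quad\text{on cell }k,$$

and $\psi(t)=t$ outside $[-T,T]$. For small $\delta$, the map $\psi$ is a diffeomorphism that preserves each cell, and $\tau=\sigma_0\circ\psi$ satisfies both required bounds. The implied constants below do not depend on $\delta,\omega,w$ or $x$.

Fix $w$ and a good $x$. We have $u_j=u_j^0+O(\delta^2)$. So $u_j$ lies in the same cell $k(j)$ as $u_j^0$, in the region where $\chi=1$. Put $\phi_j=u_j/\delta^2+\omega_{k(j)}$ modulo $2\pi$, and $\xi_j=\log(1+\alpha\cos\phi_j)$. Eq. 1 gives

$$\log J=\log J^0+\sum_jm_j\xi_j+O(\delta^2),$$

where $J^0$, the Jacobian for $\sigma_0$, is not random.

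Condition on $\omega_{k(1)},\dots,\omega_{k(j-1)}$. This fixes $\xi_1,\dots,\xi_{j-1}$ and the input of the gate that creates neuron $j$. If that gate has sign $+1$, then $u_j$ is fixed and $\phi_j$ is uniform. If it has sign $-1$, then $\psi(u_j)$ is fixed, and

$$\phi_j+\alpha\sin\phi_j=\psi(u_j)/\delta^2+\omega_{k(j)}\pmod{2\pi}$$

is uniform. The map $\phi\mapsto\phi+\alpha\sin\phi$ is a diffeomorphism of the circle. Hence the $\xi_j$ are independent, and each has one of two atomless laws that depend only on $\alpha$.

Choose $0<\ell\le1$, depending only on $\alpha$, with $q(\xi_j,\ell)\le1/2$ for both laws. The same bound holds for $m_j\xi_j$ when $m_j$ is a nonzero integer. By (R1), for small $\delta$,

$$\Pr(|\log J|\le L+1)\le C_0(2L+4)\ell^{-1}(K/2)^{-1/2}.$$

Choose $K$ that makes this at most $\epsilon/|B_R|$. This choice depends only on $M,R,\alpha$. Then $\mathbb EI(w)\le2\epsilon$.

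**Part 3: all weights at once.** Changing $\omega_k$ affects the computation at $x$ only if some pre value lies in cell $k$. By Eq. 2, it changes $I(w)$ by $O(\delta)$. There are $2T/\delta$ cells, so (R2) gives $\Pr(I(w)>3\epsilon)\le e^{-c/\delta}$ for some $c>0$.

Since $\tau''=O(\delta^{-2})$ on $[-T,T]$, the function $I$ is $O(\delta^{-2})$-Lipschitz on each piece of $\Theta$. These pieces have $\delta^3$-nets of size polynomial in $1/\delta$. For small $\delta$, a union bound gives phases for which $I\le3\epsilon$ on the nets. Then $I\le4\epsilon$ on $\Theta$. ∎

### C.4 Three Families of Progressive Words

In Lems. 3 and 4, $y$ and $h$ have the form given in Thm. 1, and $w$ is the word of $y^{-1}\circ h$. In $w^N$, call the layers of $h$ *ascending* and those of $y^{-1}$ *descending*. The *height* between two layers is the number of ascending layers so far minus the number of descending ones. A layer between heights $k-1$ and $k$ has *level* $k$.

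Give each created variable the height just after its layer, and give the inputs height zero. By induction over the layers, the state at height $k$ involves only variables of height $k$. Since the input of a gate is never constant, matching gates have the same level.

**Lemma 3.** *If $n'\ne n$, then $w$ is progressive.*

*Proof.* The word $w^N$ goes from height $0$ to height $N(n'-n)$. At each of the $N|n'-n|$ levels in between, the signs of the gates sum to $\pm M$. Each such level has an unbalanced neuron. ∎

**Lemma 4.** *Suppose that $n'=n\ge2$, that $y$ is fully connected, and that neither $V_1\circ W_1^{-1}$ nor $W_{n+1}^{-1}\circ V_{n+1}$ is a permutation of the coordinates. Then $w$ is progressive.*

*Proof.* Call a match *short* if it joins a descending gate of level 1 to a gate of the next layer. We claim that, in $w^N$,

$$\text{every match whose earlier gate is descending is short.}\tag{$*$}$$

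**Part 1.** Consider a run of consecutive layers within which $(*)$ holds, beginning either with a descending layer or at the start of $w^N$. Evaluate the run on its own. The following facts hold, and (b) and (d) also apply to the first layer after the run.

(a) *The post of an ascending gate of level at least 2 is a variable created by an ascending gate.* This is because the gate matches no earlier descending gate.

(b) *If a descending layer of level $k\ge2$ has a new gate, all gates of the next layer are new.* The matrix of $W_k^{-1}$ has no zero entry, so all their inputs involve the variable just created. No post listed before their layer involves it.

(c) *An old descending gate of level $n$ matches a gate of the preceding layer, and each descending layer of level $n$ has a new gate.* In the first layer of the run, all gates are new. In a later layer, $(*)$ shows that the neuron of an old descending gate was created by an ascending gate. Its post is therefore a single variable. This variable is an affine combination of the posts of the preceding layer, which are variables by (a), so it is one of them. If all $M$ gates were old, $W_{n+1}^{-1}\circ V_{n+1}$ would be a permutation.

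By (b) and (c), all descending gates of level less than $n$ are new.

(d) *When an ascending layer follows a descending layer, each of its gates is new or has a short match, and at least one is new.* Its inputs are forms in the variables just created. The only earlier pres that involve these variables are the variables themselves. If all $M$ gates were old, $V_1\circ W_1^{-1}$ would be a permutation.

**Part 2.** Suppose that $(*)$ fails. Choose a descending gate $\nu$ and a later gate $\nu'$ that violate it, with as few layers between them as possible. Apply Part 1 to the run from the layer of $\nu$ to the layer before $\nu'$. The pre of $\nu$ is a variable $z$ created in the first layer, and its post is a form in the input variables. Let $k$ be the common level of $\nu$ and $\nu'$.

If $\nu'$ is descending and $k<n$, then $\nu'$ is new by (b), which is impossible. If it is descending and $k=n$, then its post involves no input variable by (a), which is also impossible.

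So $\nu'$ is ascending. If $k\ge3$, its pre involves only variables created by ascending gates, by (a), and cannot be $z$. If $k=1$, then (d) shows that $z$ was created in the preceding layer, so the match is short.

It remains to treat $k=2$. Here $z$ is an affine combination of the forms in the state before an ascending layer of level 2. Let $\Lambda_2$ and $\Lambda_1$ be the last descending layers of levels 2 and 1 before that state. By (d), $z$ is an affine combination of a proper subset of the posts of $\Lambda_1$.

If $\Lambda_2$ is the first layer of the run, this contradicts the absence of zeros in $W_2$. Otherwise, $z$ is an affine combination of the pres of $\Lambda_2$, and it is older than the variables created there. So only the pres of old gates of $\Lambda_2$ occur in it. This forces $n=2$. By (c), $z$ is then an affine combination of the forms in the state before the previous ascending layer of level 2. We are in the same situation one period earlier. Repeating the argument reaches the first layer and gives a contradiction.

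**Part 3.** Thus $(*)$ holds, and Part 1 applies to all of $w^N$. Each of its $N$ descending layers of level 1 consists of new gates. By (d), each contains a gate with no short match; for the last layer this is automatic. By $(*)$, that gate is alone in its neuron, which is therefore unbalanced. ∎

We now turn to weights in $S$. For a nonconstant affine function $u$, put

$$s_u(x)=x+\big(\sigma(u(x))-u(x)\big)\frac{\nabla u}{|\nabla u|^2}.$$

The inverse has the same form, with $\sigma^{-1}$ in place of $\sigma$. If $P\in S$ has first coordinate $u$, then $P^{-1}sP=s_u$. Also $Q^{-1}s_uQ=s_{u\circ Q}$ for $Q\in S$. A word with weights in $S$ can therefore be rewritten, without changing any pre or post, as

$$Q\circ s_{v_r}^{e_r}\circ\dots\circ s_{v_1}^{e_1},\qquad Q\in S.\tag{3}$$

Write $u\perp v$ when $\nabla u$ and $\nabla v$ are orthogonal. In that case $s_u$ and $s_v$ commute.

**Lemma 5.** *Let $i<j$ be matching gates in Eq. 3 with $j-i$ minimal. Then $v_j=v_i$, $e_j=-e_i$, and $v_j\perp v_t$ for $i<t<j$. Thus the two gates can be commuted together and cancelled.*

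*Proof.* Evaluate from gate $i$, and let $X_t$ be the state after gate $t$. The gates $i,\dots,j-1$ are new. If $z_t$ is the variable created by such a gate, then

$$X_t=X_{t-1}+\big(z_t-v_t(X_{t-1})\big)\nabla v_t/|\nabla v_t|^2.$$

The input $v_j(X_{j-1})$ equals $v_i(X_{i-1})$ if $e_j=e_i$, and equals $z_i$ otherwise. It does not involve $z_{j-1},\dots,z_{i+1}$. Taking these variables in turn gives $v_j\perp v_t$ for $i<t<j$, and $v_j(X_{j-1})=v_j(X_i)$.

If $e_j=e_i$, one more step gives both $v_j\perp v_i$ and $v_j=v_i$, which is impossible. So $e_j=-e_i$ and $v_j(X_i)=z_i=v_i(X_i)$. Hence $v_j=v_i$. ∎

**Lemma 6.** *Let $w$ have weights in $S$ and at least one gate. If $w^{M+1}$ has no matches, then $w$ is progressive.*

*Proof.* It suffices to show that no power of $w$ has a match. When $w^N$ is written as in Eq. 3, copy number $k=0,1,\dots$ has gates $s^{e_t}_{v_t\circ Q^k}$. Take a closest matching pair. It does not lie within $M+1$ consecutive copies, so $M$ complete copies lie between its gates. By Lem. 5, the later gate is orthogonal to every gate in those copies. By the Cayley–Hamilton theorem for the linear part of $Q$, it is orthogonal to every gate in all subsequent copies, including itself. This is impossible. ∎

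## D Proofs of the Theorems

### D.1 Proof of Thm. 3

For an integer $R\ge1$, let $\mathcal U_R$ consist of the $\sigma$ such that, for each $w\in\Theta$, some power of $w_\sigma$ is $R$-singular. This set is open because $\Theta$ is compact.

Suppose that $D$ has a density. For large $R$, any set $E$ that witnesses $R$-singularity of any $\Phi$ satisfies $D(E)>1/2>D(\Phi(E))$. So $\Phi$ does not preserve $D$. The conclusion therefore holds on $\bigcap_R\mathcal U_R$, and it remains to prove that $\mathcal U_R$ is dense.

Let $\mathcal T$ be the space of all words with the given dimension and signs, and let $p=\dim\mathcal T$. Given $\sigma$ and a small $\rho>0$, put $\alpha=\rho/(6(p+1))$. Let $N$ be the integer $K$ of Lem. 2.

The partition of the gates of $w^N$ into neurons takes finitely many values, each on a semialgebraic subset of $\mathcal T$. Put $Z_0=\mathcal T$. Let $Z_{j+1}$ be the set of points of $Z_j$ where this partition, restricted to $Z_j$, is not locally constant. These sets are closed in $\mathcal T$ and semialgebraic. By (R3) their dimensions decrease, so $Z_{p+1}=\emptyset$. In particular, the number of steps is bounded independently of $N$.

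Starting from $\sigma_{p+1}=\sigma$, we construct $\sigma_p,\dots,\sigma_0$ such that $w_{\sigma_j}^N$ is $R$-singular for all $w\in\Theta\cap Z_j$. Suppose that $\sigma_{j+1}$ is given. By openness and compactness, there are an open set $O\supset\Theta\cap Z_{j+1}$ and $0<\eta<\rho/(2(p+1))$ such that $w_\tau^N$ is $R$-singular whenever $w\in O$ and $\|\tau-\sigma_{j+1}\|_\infty<\eta$. On the compact set $(\Theta\cap Z_j)\setminus O$ the partition is locally constant. Its $N$-th powers therefore satisfy the hypotheses of Lem. 2, which we apply to $\sigma_{j+1}$ and $\eta$ to obtain $\sigma_j$.

At the end, $\sigma_0\in\mathcal U_R$ and $d(\sigma_0,\sigma)\le\rho$. ∎

**The set $\mathcal R$.** For fixed dimension and signs, the hypotheses of Lems. 3, 4 and 6 are open conditions on locally compact spaces of weights. The three families are therefore countable unions of compact sets. Let $\mathcal R$ be the set of free activations for which no word in these families preserves a distribution with a density. It is residual by Lem. 1 and Thm. 3.

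### D.2 Proof of Thm. 1

The map $y^{-1}\circ h$ preserves $D_A$, so its word is not in the family of Lem. 3. Hence $n'=n$.

We prove the second statement by induction on $n$. It is trivial for $n\le1$. For $n\ge2$, the word is not in the family of Lem. 4, so one of the two maps named there is a permutation. After reordering the first or last hidden layer of $h$, we have $V_1=W_1$ or $V_{n+1}=W_{n+1}$.

In the first case, remove $\sigma\circ W_1$ from both networks and replace the source by $\sigma\circ W_1\circ D_A$, which has a density. In the second case, remove the bijection $W_{n+1}\circ\sigma$ from both. The remaining networks have depth $n-1$ and equal output distributions, and what remains of $y$ is fully connected. The induction hypothesis applies. ∎

### D.3 Proof of Thm. 2

Let $\Gamma\subset G$ be the group of DPMs of $D_A$.

**Part 1: a cube complex.** Let $X$ have the cosets $Sg$, $g\in G$, as its vertices. For pairwise orthogonal $v_1,\dots,v_k$ and signs $e_i$, attach a cube with vertices

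$$S\Big(\prod_{i\in H}s_{v_i}^{e_i}\Big)g,\qquad H\subset\{1,\dots,k\}.$$

If a nonempty product of gates has no match, its output involves the last variable created. By freeness, the product is not affine. Lem. 5 therefore reduces any product of gates that lies in $S$ to the empty product, by commutations of orthogonal gates and cancellations.

It follows that distinct sets of pairwise orthogonal signed gates lead from $Sg$ to distinct vertices. So cubes are embedded and meet in faces. The link of $Sg$ is the flag complex on the pairs $(v,e)$, with orthogonality as adjacency. The same reduction contracts every closed edge path across squares and backtracks. By (R4), $X$ is a CAT(0) cube complex of dimension $M$.

The group $G$ acts on $X$ by right multiplication, and the stabilizer of $Sg$ is $g^{-1}Sg$. Orient each edge from $Sg$ to $Ss_vg$. This orientation is preserved by $G$ and agrees on opposite sides of squares. Hence no element exchanges the sides of a hyperplane.

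**Part 2: finitely generated subgroups.** Suppose that $\Pi\in\Gamma$ fixes no vertex. By (R4)(i), it translates a geodesic through some vertex $Sg$. The segment from $Sg$ to $Sg\Pi$ gives a word $w$ for $g\Pi g^{-1}$, with at least one gate. Every power of $w$ describes a geodesic, and so has no match by Lem. 5. Thus $w$ is in the family of Lem. 6. But $w_\sigma$ preserves $g\circ D_A$, contrary to the definition of $\mathcal R$.

By (R4)(ii), each finitely generated subgroup of $\Gamma$ fixes a point. It then fixes a vertex, namely the unique source, for our orientation, of the smallest cube containing that point.

**Part 3: the whole group.** Consider pairs $(\Lambda,g)$, where $\Lambda\subset\Gamma$ is finitely generated and fixes $Sg$. Then $g\Lambda g^{-1}\subset S$ acts on affine functions by composition. Call a nonconstant affine function *admissible* if the distinct members of its orbit are pairwise orthogonal. Such an orbit has at most $M$ members.

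Let $\mathcal E(\Lambda,g)$ be the span of $1$ and the admissible functions. It is invariant, and is spanned by $1$ and at most $M$ admissible functions. So $\Lambda$ acts on it through a group of order at most $M^M$. Choose $(\Lambda,g)$ to minimize the dimension of $\mathcal E=\mathcal E(\Lambda,g)$ and, subject to this, to maximize that order. We show that $\Gamma$ fixes $Sg$.

First, every vertex fixed by $\Lambda$ has the form $Sfg$, where $f$ commutes with $g\Lambda g^{-1}$ and is a product of gates $s_v^{\pm1}$ with $v\in\mathcal E$. Indeed, by (R4)(iii), the edges at $Sg$ that point toward that vertex span a cube. The group $\Lambda$ permutes these edges. Their functions $v$ are therefore admissible, and the product of their gates commutes with $g\Lambda g^{-1}$. Applying this product gives a closer fixed vertex, at which $\Lambda$ acts by the same similarities. Induction on the distance proves the assertion.

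Now take $\Pi\in\Gamma$ and put $\Lambda'=\langle\Lambda,\Pi\rangle$. By Part 2, $\Lambda'$ fixes a vertex $Sg'$, with $g'=fg$ as above. We have

$$\mathcal E(\Lambda',g')\subset\mathcal E(\Lambda,g')=\mathcal E.$$

By minimality these spaces are equal. By maximality, $\Lambda'$ and $\Lambda$ induce the same group of maps on $\mathcal E$. Hence $\Pi=\lambda\pi$, where $\lambda\in\Lambda$ and $Q=g'\pi g'^{-1}\in S$ fixes every function in $\mathcal E$. Then $Q$ commutes with each gate of $f$, so $g\pi g^{-1}=f^{-1}Qf=Q\in S$. Thus $\Pi$ fixes $Sg$.

**Part 4: compactness.** Since $S\subset G$, the group $\mathcal K=g\Gamma g^{-1}$ consists of all similarities that preserve $g\circ D_A$. It is closed. Its members are isometries, because a strict contraction preserves no distribution with a density. Fix a ball of probability greater than $1/2$. Each member of $\mathcal K$ maps it to a ball that meets it, so $\mathcal K$ is compact. It therefore fixes the Haar average of any orbit. Composing $g$ with a translation moves this point to the origin and gives $\mathcal K\subset O(M)$. ∎

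### D.4 Proof of Prop. 1

Write $x=(\xi,x_3)$ with $\xi\in\mathbb R^2$. Let $Q$ be the planar rotation by $\theta=2\pi\sqrt2$, so that $|e^{ik\theta}-1|\ge c/|k|$ for all $k\ne0$ and some $c>0$. Let $y=F[\mathrm{Id},\mathrm{Id}]$ and $h=F[V_2,V_1]$, where

$$V_1(\xi,x_3)=(Q\xi,x_3),\qquad V_2(t_1,t_2,t_3)=(t_1,t_2,t_3+t_1-t_2).$$

Neither $V_1$ nor $V_2$ is a permutation, so both weights differ from those of $y$ under every reordering.

Put $f(\xi)=\sigma(\xi_1)-\sigma(\xi_2)$. In the coordinates $(\xi,t)=(\xi,\sigma(x_3))$, the map $\Pi=y^{-1}\circ h$ becomes

$$(\xi,t)\mapsto(Q\xi,\ t+f(Q\xi)),$$

which preserves volume. On each circle about the origin, $f$ has mean zero. Its Fourier coefficients satisfy $\sum k^2|\hat f_k|^2\le C$, uniformly for radii in $[1,2]$. The coefficients $e^{ik\theta}\hat f_k/(e^{ik\theta}-1)$, for $k\neq0$, therefore define an $L^2$ function $b$ on the annulus with $b(Q\xi)-b(\xi)=f(Q\xi)$ almost everywhere. The uniform distribution on $\{1\le|\xi|\le2,\ |t-b(\xi)|\le1\}$ is invariant. In the original coordinates it gives the required $D_A$.

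Suppose that $\Pi$ were conjugate to an affine map in the stated group. Then, for every $N$, the function

$$\sigma\big(\Pi^N(x)_3\big)=\sigma(x_3)+\sum_{k=1}^Nf(Q^k\xi)\tag{4}$$

would be an output coordinate of a word with $r$ gates, where $r$ does not depend on $N$. Evaluate this word and then its inverse. This lists at most $r$ neurons and restores the state $x$. Next, apply a gate followed by its inverse to each of the $2N+1$ distinct forms $x_3$, $(Q^k\xi)_1$ and $(Q^k\xi)_2$, for $1\le k\le N$. If $2N+1>r$, one of these gates creates a variable. That variable has coefficient $\pm1$ on the right side of Eq. 4 and does not occur on the left. This contradicts freeness. ∎
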